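# On Proving Doubly Robust Asymptotic Linearity in Semiparametric Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Inference based on double machine learning can break down when one of the two nuisance regressions is estimated inconsistently. For the partially linear model, Dukes, Vansteelandt and Whitney (2024) constructed a cross-fitted score statistic that remains asymptotically linear in this situation. Their proof rests on a local maximal inequality for empirical processes and a case-by-case expansion of the bias. We give a short proof of their theorem that quotes no result from empirical process theory. The bias is read off from one identity, which holds whichever regression is misspecified. The stochastic error is bounded at the fitted score itself, rather than over a neighbourhood of its limit, and an elementary inequality is enough for this. The argument uses only part of the original assumptions.

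## 1. Introduction

Doubly robust estimating functions make it possible to adjust for confounding with machine learning and still obtain root-$n$ inference. Their bias is a product of two estimation errors, and cross-fitting removes the need to restrict the complexity of the learners (Chernozhukov et al., 2018). If one learner converges to the wrong limit, however, the bias is of first order in the error of the other, and the usual tests and intervals are no longer justified.

A remedy for counterfactual means was found by van der Laan (2014) and refined by Benkeser et al. (2017). They update the initial fits so as to solve additional score equations, built from low-dimensional regressions. Dukes et al. (2024) developed this approach for semiparametric regression with cross-fitting, obtaining a doubly robust version of the test of Shah and Peters (2020). Their main result, Theorem 1, says that the score statistic is asymptotically linear when either learner is consistent. Bonvini et al. (2024) and van der Laan et al. (2024) have since obtained guarantees of this kind through higher-order corrections and isotonic calibration respectively. Those results concern different statistics, and we know of no other proof of the theorem of Dukes et al. (2024).

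The published proof has two sources of complexity. First, it controls the empirical process over a shrinking $L_2(P)$ neighbourhood, by Corollary 5.1 of Chernozhukov et al. (2014). That result builds on van der Vaart and Wellner (2011). Its proof starts with chaining, and must then convert the population radius of the neighbourhood into an empirical radius. This takes a second symmetrisation, the contraction principle, the Hoffmann-Jørgensen inequality and the solution of an implicit inequality for the entropy integral. Second, the bias, or drift, is treated separately in three settings. In two of them it is expanded back into sample averages, which produces a further empirical process term.

In this paper we avoid both complications. We subtract the relevant score equation before taking expectations, so that the drift is exactly a sum of products of errors. We then bound the empirical process in terms of the empirical and population norms of the one function at which it is evaluated. No radius has to be converted, and of the machinery above only a crude form of the chaining step remains. It amounts to summing a geometric series and is proved in full.

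The ingredients have precedents. Replacing a misspecification error by its regression on fitted and true values is the idea of van der Laan (2014) and Benkeser et al. (2017). Its combination with empirical orthogonality underlies both Dukes et al. (2024) and van der Laan et al. (2024). Our Lemma 3 is a weak moment version of the self-normalised inequalities of Panchenko (2003, Section 3). Our contribution is to show that these tools suffice for the full theorem.

## 2. Review of the doubly robust score statistic

Let $W=(Y,A,L)$ have law $P$, and put $Z=Y-\theta_0A$ and $g_0(L)=\mathbb E(A\mid L)$. The partially linear model states that
$$
\mathbb E(Z\mid A,L)=m_0(L). \tag{1}
$$
We suppress the argument $L$ from now on.

The theorem concerns one fold of a cross-fitting scheme, so we drop the fold index. Let $W_1,\dots,W_n$ be the i.i.d. observations in that fold; our $n$ is the $n_k$ of Dukes et al. (2024). The other folds, together with any randomisation used by the algorithms, form the *training data*, which are independent of $W_1,\dots,W_n$. Write $\mathbb P_n$ for the empirical measure of the fold and $\mathbb G_n=\sqrt n(\mathbb P_n-P)$. The norms of $L_2(P)$, $L_2(\mathbb P_n)$ and $L_2(Q)$ are $\|\cdot\|$, $\|\cdot\|_n$ and $\|\cdot\|_Q$. Fitted functions are held fixed in integrals and conditional expectations under $P$.

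The estimator $\hat\eta=(\hat g,\hat m)$ of $(g_0,m_0)$ is computed from the training data and has limit $\eta^*=(g^*,m^*)$. The misspecification errors are $d_g=g_0-g^*$ and $d_m=m_0-m^*$. The fold itself is used to construct estimators $\hat M$ and $\hat G$ of
$$
M^*=\mathbb E(A-g^*\mid m^*)=\mathbb E(d_g\mid m^*),\qquad
G^*=\mathbb E(Z-m^*\mid g^*)=\mathbb E(d_m\mid g^*).
$$
Dukes et al. (2024) use kernel smoothers, but the form of the estimators plays no role here.

For $\eta=(g,m)$ and $\tau=(\alpha,\beta,G,M)$, with $\alpha$ and $\beta$ scalars, define
$$
\begin{aligned}
\psi_1(\eta,\tau)&=(A-g-\alpha G)(Z-m-\beta M),\\
\psi_2(\eta,\tau)&=M(Z-m-\beta M),\\
\psi_3(\eta,\tau)&=G(A-g-\alpha G).
\end{aligned}
$$
The coefficients in $\hat\tau=(\hat\alpha,\hat\beta,\hat G,\hat M)$ solve the least squares equations
$$
\mathbb P_n\psi_2(\hat\eta,\hat\tau)=\mathbb P_n\psi_3(\hat\eta,\hat\tau)=0. \tag{2}
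$$
Their limiting values are denoted by $\alpha^*$ and $\beta^*$, and $\tau^*=(\alpha^*,\beta^*,G^*,M^*)$. The statistic of interest is $\sqrt n\,\mathbb P_n\psi_1(\hat\eta,\hat\tau)$.

## 3. An identity for the drift term

Suppose that $g^*=g_0$ or $m^*=m_0$. Define the constants $s=I(g^*\ne g_0)$ and $t=I(m^*\ne m_0)$, and the corrected score
$$
\psi=\psi_1-s\psi_2-t\psi_3 .
$$
By (2), $\mathbb P_n\psi(\hat\eta,\hat\tau)=\mathbb P_n\psi_1(\hat\eta,\hat\tau)$. We may therefore analyse $\psi$ in place of $\psi_1$, even though the analyst does not know $s$ and $t$.

Put $a=g+\alpha G-g^*$ and $b=m+\beta M-m^*$. When the scores are integrable, conditioning on $(A,L)$ with the help of (1), and then on $L$, gives
$$
\mathbb E\{\psi(\eta,\tau)\mid L\}=(d_g-a)(d_m-b)-sM(d_m-b)-tG(d_g-a).
$$
Since $d_g=sd_g$, $d_m=td_m$ and $st=0$, this reduces to
$$
\mathbb E\{\psi(\eta,\tau)\mid L\}=ab+s(M-d_g)b+t(G-d_m)a. \tag{3}
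$$
This is the only calculation of the drift that we need.

Note also that $M^*=0$ if $g^*=g_0$, and $G^*=0$ if $m^*=m_0$. Thus $\psi_2(\eta^*,\tau^*)$ vanishes unless $s=1$, in which case $m^*=m_0$, and similarly for $\psi_3$. With all scores evaluated at $(\eta^*,\tau^*)$, it follows that
$$
\psi=\psi_1-\psi_2-\psi_3=\psi_1-I(m^*=m_0)\psi_2-I(g^*=g_0)\psi_3. \tag{4}
$$
We call this function $\psi^*$.

## 4. Theoretical results

### 4.1 Asymptotic linearity of the score statistic

A class $\mathcal F$ of measurable functions is of *VC type $(\xi,\nu)$ with envelope $F$* if two conditions hold. First, $|f|\le F$ for all $f\in\mathcal F$. Second, for every finitely supported probability measure $Q$ and every $0<\epsilon\le1$, the class can be covered by at most $(\xi/\epsilon)^\nu$ closed balls in $L_2(Q)$ of radius $\epsilon\|F\|_Q$.

As in Dukes et al. (2024), let
$$
\bar M=\mathbb E(A-g^*\mid m_0,\hat m,\hat\beta\hat M),\qquad
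\bar G=\mathbb E(Z-m^*\mid g_0,\hat g,\hat\alpha\hat G).
$$
We collect the estimation errors as
$$
\begin{aligned}
e_g&=\|\hat g-g^*\|+\|\hat\alpha\hat G\|, &\qquad e_G&=\|\hat G-G^*\|+\|\bar G-G^*\|,\\
e_m&=\|\hat m-m^*\|+\|\hat\beta\hat M\|, & e_M&=\|\hat M-M^*\|+\|\bar M-M^*\|.
\end{aligned}
$$

**Assumption 1** (One correct limit). $g^*=g_0$ or $m^*=m_0$.

**Assumption 2** (Convergence of the learners). $\|\hat g-g^*\|+\|\hat m-m^*\|=o_P(1)$.

**Assumption 3** (Product rates). $e_ge_m+s\,e_Me_m+t\,e_Ge_g=o_P(n^{-1/2})$.

**Assumption 4** (Complexity and continuity of the scores).

(a) With probability tending to one, $\hat\eta$ lies in a set $\mathcal N=\mathcal N_n$ that contains $\eta^*$.

(b) With probability tending to one, $\hat\tau$ lies in a fixed set $\mathcal T$ that contains $\tau^*$. The components of the elements of $\mathcal T$ are uniformly bounded.

(c) There are constants $\xi\ge e$, $\nu\ge1$ and $B<\infty$ such that, for $\eta\in\mathcal N$ and $j=1,2,3$, the class $\mathcal F_{j,\eta}=\{\psi_j(\eta,\tau):\tau\in\mathcal T\}$ is of VC type $(\xi,\nu)$, with an envelope satisfying $\|F_{j,\eta}\|\le B$.

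(d) For $j=1,2,3$,
$$
\sup_{\eta\in\mathcal N}\|\psi_j(\eta,\tau^*)-\psi_j(\eta^*,\tau^*)\|=o(1),\qquad
\sup_{\eta\in\mathcal N}\|\psi_j(\eta,\hat\tau)-\psi_j(\eta,\tau^*)\|_n=o_P(1).
$$

Each of these follows from the assumption with the same number in Dukes et al. (2024). Multiplying out Assumption 3 gives exactly their twelve product conditions. Their Assumption 2 also asks for convergence of $\hat\alpha\hat G$ and $\hat\beta\hat M$. They require the first limit in 4(d) to hold uniformly over $\tau$ in a shrinking ball around $\tau^*$, whereas we need only the centre of the ball.

On two points of interpretation we follow their proof. The equalities in Assumption 1 are equalities of functions, as in their three settings. The constants in 4(c) are common to all $\eta$ and $n$, as in their Step 1, where these constants are absorbed into an $O_P$ term.

**Theorem 1** (Dukes et al., 2024, Theorem 1). *If Assumptions 1–4 hold, then $P\psi^*=0$ and*
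$$
\begin{aligned}
\sqrt n\,\mathbb P_n\psi_1(\hat\eta,\hat\tau)
={}&\sqrt n\,\mathbb P_n\psi_1(\eta^*,\tau^*)
-I(m^*=m_0)\sqrt n\,\mathbb P_n\psi_2(\eta^*,\tau^*)\\
&-I(g^*=g_0)\sqrt n\,\mathbb P_n\psi_3(\eta^*,\tau^*)+o_P(1).
\end{aligned}
$$

The validity of the score test follows as well. Let $\hat\phi=(\psi_1-\psi_2-\psi_3)(\hat\eta,\hat\tau)$ and
$$
T_n=\frac{\sqrt n\,\mathbb P_n\hat\phi}{\{\mathbb P_n\hat\phi^2-(\mathbb P_n\hat\phi)^2\}^{1/2}}.
$$

**Corollary 2.** *If in addition $\|\psi^*\|>0$, then $\sup_x|\Pr(T_n\le x)-\Phi(x)|\to0$, where $\Phi$ is the standard normal distribution function.*

### 4.2 An inequality for the empirical process term

Cross-fitting does not dispose of the empirical process term, because $\hat\tau$ is fitted on the same observations over which the score is averaged. The following inequality deals with this dependence.

**Lemma 3.** *Let $\mathcal F$ be of VC type $(\xi,\nu)$ with envelope $F\in L_2(P)$, and let $\hat f\in\mathcal F$ depend in any measurable way on $W_1,\dots,W_n$. Then*
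$$
(\mathbb G_n\hat f)^2\le V\,\big(\|\hat f\|_n+\|\hat f\|\big)
$$
*for a random variable $V\ge0$ with $\mathbb EV\le C\|F\|$, where $C$ depends only on $\xi$ and $\nu$.*

A sharp bound would have squared norms on the right, up to a logarithmic factor. Theorem 1 only needs the right side to tend to zero, and this slack is what keeps the proof short. The proof uses the second sample of Vapnik and Chervonenkis (1971) and the moment argument of Kolmogorov's continuity criterion. Keeping each chain at zero until it reaches the scale of the function follows Panchenko (2002, proof of Theorem 3).

## 5. Discussion

Theorem 1 is a consequence of identity (3) and Lemma 3. The argument does not require the values of $\alpha^*$ and $\beta^*$, nor does it require $\hat\tau$ to lie in a shrinking ball around $\tau^*$. The published proof takes the latter property from its Assumption 2. That assumption, however, concerns only the products $\hat\alpha\hat G$ and $\hat\beta\hat M$, and not their factors. We use instead the second limit in 4(d), which Dukes et al. (2024) include among the hypotheses of the theorem but invoke only for the variance estimator. Remark 4 shows that the same proof works if their localisation property is assumed in place of that limit.

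Some equicontinuity statement must be part of any proof. To see this, take $\hat m=m^*=m_0$, $\hat g=g^*=g_0-1$ and $\hat G=0$, so that $M^*=1$. Suppose that $\varepsilon=Z-m_0$ and $A-g_0$ have finite variance and that $\|\hat M-1\|_n=o_P(1)$. Solving (2) gives $\beta^*=0$, and the remainder in Theorem 1 equals
$$
(1-\kappa_n)\,\mathbb G_n\varepsilon-\kappa_n\,\mathbb G_n\{(\hat M-1)\varepsilon\},
\qquad
\kappa_n=\frac{\mathbb P_n\{(A-g^*)\hat M\}}{\mathbb P_n\hat M^2}=1+o_P(1).
$$
In this example the expansion is therefore equivalent to $\mathbb G_n\{(\hat M-1)\varepsilon\}=o_P(1)$.

## Appendix A. Proof of Lemma 3

Let $W_1',\dots,W_n'$ be an independent copy of the sample. Write $\mathbb P_n'$ for its empirical measure and $\mathbb E'$ for expectation over this copy alone. Put
$$
Q=\tfrac12(\mathbb P_n+\mathbb P_n'),\qquad
U=\frac{n\{(\mathbb P_n-\mathbb P_n')\hat f\}^2}{\|\hat f\|_Q},\qquad V=\mathbb E'U,
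$$
with $0/0=0$. Since $\mathbb G_n\hat f=\mathbb E'\{\sqrt n(\mathbb P_n-\mathbb P_n')\hat f\}$, the Cauchy–Schwarz inequality gives
$$
(\mathbb G_n\hat f)^2\le V\,\mathbb E'\|\hat f\|_Q\le V\big(\|\hat f\|_n+\|\hat f\|\big).
$$

To bound $\mathbb EV=\mathbb EU$, draw independent uniform signs $\sigma_i$ and exchange $W_i$ with $W_i'$ whenever $\sigma_i=-1$. This changes neither $Q$ nor the law of the data. After the exchange, $U$ is at most $\sup_{f\in\mathcal F}X(f)^2/\|f\|_Q$, where
$$
X(f)=n^{-1/2}\sum_{i=1}^n\sigma_i\{f(W_i)-f(W_i')\}.
$$
As $\mathbb E\|F\|_Q\le\|F\|$, it is enough to show, for fixed data, that
$$
\mathbb E_\sigma\sup_{f\in\mathcal F}\frac{X(f)^2}{\|f\|_Q}\le C\|F\|_Q. \tag{5}
$$
This is trivial if $\|F\|_Q=0$. Otherwise we rescale so that $\|F\|_Q=1$. Below, $C$ denotes constants depending only on $\xi$ and $\nu$.

Let $p$ be the smallest even integer with $p\ge8\nu$. For any function $h$, the coefficients $c_i$ of the signs in $X(h)$ satisfy $\sum_ic_i^2\le4\|h\|_Q^2$. Hence $\mathbb E_\sigma\cosh X(h)=\prod_i\cosh c_i\le\exp(2\|h\|_Q^2)$. Since $x^p\le p!\cosh x$, homogeneity yields
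$$
\mathbb E_\sigma X(h)^p\le e^2\,p!\,\|h\|_Q^p. \tag{6}
$$

For each integer $l\ge0$, cover $\mathcal F$ by at most $(\xi4^l)^\nu$ balls of radius $4^{-l}$. Set $\pi_lf=0$ if $\|f\|_Q\le4^{-l}$, and otherwise let $\pi_lf$ be the centre of a ball containing $f$. Then $\pi_0f=0$ and $\|f-\pi_lf\|_Q\le4^{-l}$.

For $l\ge1$, the increment $\pi_lf-\pi_{l-1}f$ has norm at most $5\cdot4^{-l}$, and it takes at most $C4^{2\nu l}$ values as $f$ varies. Let $R_l$ be the maximum of $|X|$ over these values. Bounding $R_l^p$ by a sum and applying (6), we get
$$
(\mathbb E_\sigma R_l^2)^{1/2}\le(\mathbb E_\sigma R_l^p)^{1/p}\le C\,4^{2\nu l/p}\,4^{-l}\le C\,4^{-3l/4}.
$$
The increments sum to $f$ at each of the $2n$ data points, and the $l$th increment is zero unless $4^l\|f\|_Q>1$. Therefore
$$
|X(f)|\le\sum_{l\ge1}R_l\,I(4^l\|f\|_Q>1)\le\|f\|_Q^{1/2}\sum_{l\ge1}4^{l/2}R_l .
$$
The last series does not depend on $f$. By the triangle inequality, its $L_2$ norm over the signs is at most $C\sum_l4^{-l/4}<\infty$. This proves (5). ∎

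## Appendix B. Proof of Theorem 1

Write $\hat\psi=\psi(\hat\eta,\hat\tau)$. By (2) and (4), the remainder in the theorem is
$$
\sqrt n\,\mathbb P_n(\hat\psi-\psi^*)=\mathbb G_n(\hat\psi-\psi^*)+\sqrt n\,(P\hat\psi-P\psi^*). \tag{7}
$$

### Step 1: the empirical process term

In this step we replace $\hat\eta$ by $\eta^*$ when $\hat\eta\notin\mathcal N$, and $\hat\tau$ by $\tau^*$ when $\hat\tau\notin\mathcal T$. This affects only an event of vanishing probability. Fix $j$ and put $D_\eta=\psi_j(\eta,\hat\tau)-\psi_j(\eta,\tau^*)$, so that
$$
\psi_j(\hat\eta,\hat\tau)-\psi_j(\eta^*,\tau^*)=\{\psi_j(\hat\eta,\tau^*)-\psi_j(\eta^*,\tau^*)\}+D_{\hat\eta}.
$$
Given the training data, the function in braces is fixed, and its norm is $o(1)$ by 4(d). Its contribution to $\mathbb G_n$ is thus $o_P(1)$ by Chebyshev's inequality. It remains to show that $\mathbb G_nD_{\hat\eta}=o_P(1)$.

Neither translating a class nor taking absolute values increases its covering numbers. So $D_\eta$ and $|D_\eta|$ lie in classes of VC type $(\xi,\nu)$ with envelope $2F_{j,\eta}$. For $\eta=\eta^*$ and $\eta=\hat\eta$ these classes are fixed given the training data. Lemma 3 therefore applies conditionally, and $V=O_P(1)$ by 4(c). In particular,
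$$
(\mathbb G_nD_{\hat\eta})^2\le O_P(1)\,\big(\|D_{\hat\eta}\|_n+\|D_{\hat\eta}\|\big). \tag{8}
$$
The first norm is $o_P(1)$ by 4(d).

For the second norm, let $H=2F_{j,\eta^*}$, a fixed element of $L_2(P)$. Lemma 3 gives $(\mathbb G_n|D_{\eta^*}|)^2\le O_P(1)(\|H\|_n+\|H\|)=O_P(1)$. Hence, by 4(d),
$$
P|D_{\eta^*}|\le\|D_{\eta^*}\|_n+O_P(n^{-1/2})=o_P(1).
$$
For every $c>0$ we have $PD_{\eta^*}^2\le cP|D_{\eta^*}|+P\{H^2I(H>c)\}$. Letting $n\to\infty$ and then $c\to\infty$ shows that $\|D_{\eta^*}\|=o_P(1)$. Finally, the only term in the scores that is nonlinear in $\eta$ is $(A-g)(Z-m)$, and it cancels in $D_\eta$. Thus $D_\eta$ is affine in $(g,m)$, with slopes that are uniformly bounded by 4(b). For a constant $C'$, Assumption 2 then gives
$$
\|D_{\hat\eta}\|\le\|D_{\eta^*}\|+C'\big(\|\hat g-g^*\|+\|\hat m-m^*\|\big)=o_P(1).
$$

By (8), $\mathbb G_nD_{\hat\eta}=o_P(1)$. Combining $j=1,2,3$, we obtain $\mathbb G_n(\hat\psi-\psi^*)=o_P(1)$.

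### Step 2: the drift term

Apply (3) at $(\eta^*,\tau^*)$, where $a=\alpha^*G^*$ and $b=\beta^*M^*$. We have $G^*M^*=0$. Also $P\{(M^*-d_g)M^*\}=P\{(G^*-d_m)G^*\}=0$, because $M^*$ and $G^*$ are bounded conditional expectations of $d_g$ and $d_m$. Hence $P\psi^*=0$.

Now apply (3) at $(\hat\eta,\hat\tau)$, where $\|a\|\le e_g$ and $\|b\|\le e_m$. With probability tending to one, $\hat\psi$, $ab$, $\hat Mb$ and $\hat Ga$ are integrable. Since $st=0$, every term of (3) is then integrable. If $s=1$, then $b=\hat m+\hat\beta\hat M-m_0$ is a function of the variables on which $\bar M$ conditions, so $P(d_gb)=P(\bar Mb)$. Likewise, $P(d_ma)=P(\bar Ga)$ if $t=1$. Therefore
$$
P\hat\psi=P(ab)+sP\{(\hat M-\bar M)b\}+tP\{(\hat G-\bar G)a\}.
$$
By the Cauchy–Schwarz inequality and Assumption 3,
$$
|P\hat\psi|\le e_ge_m+s\,e_Me_m+t\,e_Ge_g=o_P(n^{-1/2}).
$$
Both terms on the right of (7) are thus $o_P(1)$. ∎

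### Proof of Corollary 2

By (2) and Theorem 1, $\sqrt n\,\mathbb P_n\hat\phi=\mathbb G_n\psi^*+o_P(1)$. Since $\psi^*\in L_2(P)$ by 4(c), this converges in law to $N(0,\|\psi^*\|^2)$. By (4), Assumption 4(d) and Markov's inequality given the training data, $\|\hat\phi-\psi^*\|_n=o_P(1)$. The law of large numbers then shows that the denominator of $T_n$ tends in probability to $\|\psi^*\|$. Slutsky's theorem gives $\Pr(T_n\le x)\to\Phi(x)$, and the convergence is uniform because $\Phi$ is continuous. ∎

**Remark 4.** Suppose that the second limit in 4(d) is dropped. Assume instead, as the published proof does, that with probability tending to one $\hat\tau$ lies in a ball over which the first limit holds uniformly. Then $\|D_{\eta^*}\|$ and $\|D_{\hat\eta}\|$ are $o_P(1)$ directly. Conditional Markov's inequality gives $\|\hat g-g^*\|_n+\|\hat m-m^*\|_n=o_P(1)$. The argument following (8), with $P$ and $\mathbb P_n$ interchanged, now yields $\|D_{\hat\eta}\|_n=o_P(1)$. Theorem 1 therefore holds in this case too.
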